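# THE VALUE OF SIDE INFORMATION FOR LYAPUNOV EXPONENTS AND VOLUMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Side information $Y$ about a random variable $X$ raises the maximum growth exponent of a convex family of nonnegative functions by at most $I=I(X;Y)$. We ask what it is worth when the functions may change sign or take values in the real $d\times d$ matrices. The trials are independent and identically distributed, the selections are memoryless but may be randomized, and the family is closed and has a log-integrable envelope. We prove that the gain $W$ in top Lyapunov exponent satisfies
$$\int_0^{2W/\pi}\arctan t\,dt\le I,$$
and that this is best possible for every $I$ and every $d$. We also find the best bound for finite-dimensional unit balls of type $p$ with constant one, $1\le p\le 2$. For scalar families, the duality between maximum growth and minimum information survives up to an additive gap, whose largest value we determine. For determinants, the largest gain per dimension, taken over all dimensions, is $\pi\sqrt I+O(I)$ as $I\to0$ and $I+\log I+O(1)$ as $I\to\infty$.

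**Key words:** value of side information, maximum growth exponent, Lyapunov exponent, determinant maximization, convex duality, stable laws.

## I. INTRODUCTION

Consider independent copies $X_t$ of a random variable $X$, and a convex family $\mathcal Q$ of nonnegative functions. The best exponential growth rate of a product $\prod_t q(X_t)$ with $q\in\mathcal Q$ is $W(X)=\sup_q E\{\log q(X)\}$. It rises to $W(X|Y)$ if each factor may be selected after observing side information $Y_t$. Barron and Cover [3] proved for log-optimum investment that
$$W(X;Y)=W(X|Y)-W(X)\le I(X;Y). \tag{1}$$
Kelly's gambler [6] attains equality. Algoet [1] explained (1) for general convex families. He showed that the maximum growth exponent equals a minimum information relative to the polar family of measures, and that the slack in (1) is the value of $Y$ to an agent who selects in that polar family.

Algoet regards $E\{\log q(X)\}$ as the Lyapunov exponent of a $1\times1$ matrix. In his last section he turns to determinants of nonsymmetric matrices and to products of random matrices, but he does not return to side information. How much is it worth there?

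The answer is not given by (1). Let $X$ be a fair coin, let $Y=X$, and let $\mathcal Q$ be the segment between the functions with values $(1,-a)$ and $(-a,1)$, where $a=(\sqrt2-1)^2$. On this segment the product of the two values ranges over $[-a,a]$. The maximum of $E\{\log|q(X)|\}$ is therefore $\frac12\log a$ without side information and $0$ with it. One bit is worth $\log(1+\sqrt2)>\log 2$.

The cause is that the objective is not concave, so the Karush-Kuhn-Tucker conditions do not identify the optimum. Positivity of determinants does not restore concavity, contrary to a remark in Section VIII.E of [1]: the matrix with rows $(1,-t)$ and $(t,1)$ has log-determinant $\log(1+t^2)$.

Our main result is the sharp replacement for (1). Take a closed convex family of $d\times d$ matrix-valued functions with a log-integrable envelope, and allow memoryless randomized selections. The gain $W=W(X;Y)$ in top Lyapunov exponent then satisfies
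$$\int_0^{2W/\pi}\arctan t\,dt\le I(X;Y). \tag{2}$$
No smaller bound on $W$ in terms of $I=I(X;Y)$ holds, at any value of $I$ or in any dimension. The largest gain is asymptotic to $\pi\sqrt{I/2}$ for small $I$, and equals
$$I+\log I+1+\log(2/\pi)+o(1)$$
for large $I$. The upper bound comes from mixing the selections of the informed agent with random weights. The extremal families are spanned by independent Cauchy variables.

Several earlier results are close. Ball's plank theorem [2] implies (1) for symmetric convex families of real functions when $X$ is finite-valued and $Y=X$. Our extremal families are symmetric, so this does not extend to general $Y$. Ranade and Sahai [12] found that a bit can be worth more than a bit in the opposite problem of minimizing a growth exponent by feedback.

The expression $I+\log I$ is familiar from the strong functional representation lemma of Li and El Gamal [9]. Li [8] recently showed that the worst-case cost of simulating a channel is $I+\log I+1-\gamma+o(1)$ nats, where $\gamma$ is Euler's constant. Since $\log(2/\pi)>-\gamma$, the gain allowed by (2) is larger than that cost for large $I$.

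Our tools are largely borrowed. Stable random combinations are Maurey's device [10] for proving factorization theorems of the kind initiated by Nikishin [11]. We use them in the series form of LePage, Woodroofe and Zinn [7]. Sun and Vondrák [13] bound the expected logarithm of a multilinear polynomial in stable variables in order to maximize determinants, and our treatment of one factor at a time is in the same spirit. Section V uses the exponential race of [9] and the linearization of forms by generalized Clifford algebras [4].

Section II gives the definitions and reduces each bound to an inequality for a single factor. Section III proves (2), its refinement for unit balls of type $p$, and the sharpness of both. Section IV shows what remains of the minimax theorem of [1]. Section V treats volumes, for which we obtain the asymptotics at both ends but not the exact function. All logarithms are natural.

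## II. RANDOM CONVEX COMBINATIONS

### A. Growth exponents of matrix-valued families

Let $\mathcal S$ be a nonempty convex family of measurable functions $S(x)$ with values in the real $d\times d$ matrices. We write $\|\cdot\|$ for the Euclidean (Hilbert-Schmidt) norm. Throughout we assume that $\mathcal S$ is closed under pointwise limits of sequences, and that there is a finite measurable function $g\ge1$ with
$$\|S(x)\|\le g(x)\ \text{ for all } S\in\mathcal S,\qquad E\{\log g(X)\}<\infty .$$
These assumptions hold when $X$ is finite-valued and $\mathcal S$ is compact. We also assume that $I=I(X;Y)$ is finite.

A selection given $Y$ is a measurable function $S(x|y,z)$ that belongs to $\mathcal S$ for each $(y,z)$. The argument $z$ is the value of a randomizer $Z$ independent of $(X,Y)$. Independent copies of $(X,Y,Z)$ yield matrices $S_t=S(X_t|Y_t,Z_t)$. For $1\le k\le d$ let
$$\lambda_k(S)=\lim_{n}\frac1{kn}\,E\{\log\|\wedge^k(S_0S_1\cdots S_{n-1})\|\}\in[-\infty,\infty).$$
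The limit exists by subadditivity. It is the average of the $k$ largest Lyapunov exponents, and it is also an almost sure limit [5].

Let $W_k(X|Y)$ be the supremum of $\lambda_k(S)$ over all selections, and let $W_k(X)$ be the supremum over those that do not depend on $y$. When $W_k(X)$ is finite, we denote the difference by $W_k(X;Y)$. We omit the subscript when $k=1$.

For $k=d$ we have $\lambda_d(S)=d^{-1}E\{\log|\det S_0|\}$, and randomization gains nothing. In particular, for nonnegative scalars these are the quantities of [1]. Since $I(X;Y,Z)=I(X;Y)$, we absorb the randomizer of the informed agent into $Y$ and write $S(x|y)$.

### B. Replacing one factor at a time

Given $d\times d$ matrices $L$ and $R$, let
$$u(A)=\frac1k\log\|\wedge^k(LAR)\| .$$
Observe that $u(cA)=u(A)+\log|c|$. Let $\bar Y$ denote a random variable with the marginal distribution of $Y$.

**Lemma 1.** Let $S(x|y)$ be a selection given $Y$, and let $S'(x|z)$ be a selection that ignores $Y$. Suppose there are constants $s>0$ and $\Lambda$ such that for all $x$, $L$ and $R$,
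$$E\{u(S'(x|Z))\}\ge\frac1s\log E\{e^{s\,u(S(x|\bar Y))}\}-\frac\Lambda s. \tag{3}$$
Then $\lambda_k(S)\le\lambda_k(S')+(I+\Lambda)/s$.

**Proof:** Because of the envelope, every logarithm below has an integrable positive part. Fix $L$ and $R$. We first show that
$$E\{u(S'(X|Z))\}\ge E\{u(S(X|Y))\}-(I+\Lambda)/s. \tag{4}$$
We may assume that the right side is finite. Put $h(x)=E\{e^{s\,u(S(x|\bar Y))}\}$. The joint distribution of $(X,Y)$ is dominated by the product of its marginals, so $h(X)>0$ almost surely. The function $f(x,y)=e^{s\,u(S(x|y))}/h(x)$ has integral at most 1 under that product. Hence $E\{\log f(X,Y)\}\le I$ by the information inequality, that is,
$$E\{\log h(X)\}\ge s\,E\{u(S(X|Y))\}-I .$$
Now (4) follows by integrating (3).

Next compare the product $S'_0\cdots S'_{t-1}S_t\cdots S_{n-1}$ with the product in which $S_t$ has also been replaced by $S'_t$. The factors to the left and right of position $t$ are independent of the factor in that position. We may therefore condition on them and apply (4). Sum over $t$, divide by $n$, and let $n\to\infty$. ∎

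### C. Poisson weights

We use two classical integrals. If $0<\alpha<1$ and $\operatorname{Re}w\ge0$, then
$$\alpha\int_0^\infty(1-e^{-wt})\,t^{-1-\alpha}dt=\Gamma(1-\alpha)\,w^\alpha, \tag{5}$$
with the principal branch. If $0<r<2$, then
$$c_r=r\int_0^\infty(1-\cos t)\,t^{-1-r}dt=\Gamma(1-r)\cos\frac{\pi r}2,$$
where $c_1=\pi/2$. The next lemma is standard [14].

**Lemma 2.** Let $0<s\le2$ and $\operatorname{Re}\kappa>0$. Suppose $U$ is a real random variable with $E\{e^{itU}\}=\exp(-\kappa t^s)$ for $t>0$. Then
$$E\{|U|^r\}=\frac{\Gamma(1-r/s)\operatorname{Re}\kappa^{r/s}}{c_r}\quad(0<r<s),\qquad E\{\log|U|\}=\frac{\log|\kappa|}s+\gamma\Big(\frac1s-1\Big).$$

**Proof:** Take expectations in $c_r|U|^r=r\int_0^\infty(1-\cos tU)\,t^{-1-r}dt$, substitute for $t^s$, and apply (5) with $\alpha=r/s$. This gives the moments. As $r$ decreases to 0, the quotient $(|U|^r-1)/r$ decreases to $\log|U|$. Thus $E\{\log|U|\}$ is the right derivative of the first formula at $r=0$. ∎

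Let $T_1<T_2<\cdots$ be the points of a unit rate Poisson process. Let $v_j$ be independent copies of a bounded real variable $v$, independent of that process, and put
$$U=\sum_jT_j^{-1/s}v_j .$$
If $s<1$, the series converges absolutely almost surely. The exponential formula for Poisson processes and (5) show that $U$ has the characteristic function of Lemma 2 with
$$\kappa=\Gamma(1-s)\,E\{(-iv)^s\}.$$
If $s<2$ and $v$ is symmetric, the series converges almost surely, and the same computation gives $\kappa=c_sE\{|v|^s\}$. In both cases
$$|\kappa|\ge\operatorname{Re}\kappa=c_s\,E\{|v|^s\}. \tag{6}$$
For $v\ge0$ and $s<1$ we obtain the exact formula
$$E\Big\{\log\sum_jT_j^{-1/s}v_j\Big\}=\frac1s\log\big(\Gamma(1-s)E\{v^s\}\big)+\gamma\Big(\frac1s-1\Big). \tag{7}$$

Inequality (6) limits the loss caused by cancellation. It extends to vectors with no further loss.

**Lemma 3.** Let $v$ be a bounded random vector in a Euclidean space. Suppose that $0<s<1$, or that $0<s<2$ and $v$ is symmetric. Then
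$$E\Big\{\log\Big\|\sum_jT_j^{-1/s}v_j\Big\|\Big\}\ge\frac1s\log\big(c_sE\{\|v\|^s\}\big)+\gamma\Big(\frac1s-1\Big).$$

**Proof:** We may assume that $E\{\|v\|^s\}>0$. Let $U$ denote the sum, let $G$ be an independent standard gaussian vector, and put $m=E\{\log|G_1|\}$. For every vector $w$ we have $\log\|w\|=E_G\{\log|\langle G,w\rangle|\}-m$. The coordinates of $U$ have finite moments of small order, so Fubini's theorem applies. By Lemma 2 and (6),
$$E\{\log\|U\|\}\ge\frac1sE_G\Big\{\log\big(c_sE_v\{|\langle G,v\rangle|^s\}\big)\Big\}+\gamma\Big(\frac1s-1\Big)-m .$$
Let $\tilde E$ denote expectation when the law of $v$ is reweighted in proportion to $\|v\|^s$. By Jensen's inequality,
$$\log E_v\{|\langle G,v\rangle|^s\}\ge\log E\{\|v\|^s\}+s\,\tilde E\big\{\log|\langle G,v/\|v\|\rangle|\big\}.$$
The last term has expectation $sm$ with respect to $G$. ∎

## III. THE TOP LYAPUNOV EXPONENT

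For $1\le p\le2$ let $\theta$ be a symmetric stable variable with characteristic function $\exp(-|t|^p)$. By Lemma 2, the cumulant generating function of $\log|\theta|-E\{\log|\theta|\}$ is
$$\Lambda_p(s)=\log\frac{\Gamma(1-s/p)}{c_s}+\gamma s\Big(1-\frac1p\Big),\qquad 0<s<p .$$
Define
$$\psi_p(I)=\inf_{0<s<p}\frac{I+\Lambda_p(s)}s .$$
This function is concave, and hence continuous for $I>0$. Since $\Lambda_p$ is strictly convex, $s\Lambda_p'(s)-\Lambda_p(s)$ increases from 0. Differentiation gives
$$\psi_p\big(s\Lambda_p'(s)-\Lambda_p(s)\big)=\Lambda_p'(s). \tag{8}$$
If $p<2$, then $\Gamma(1-s/p)/c_s$ has a simple pole at $s=p$. Thus (8) covers all $I>0$, and $\psi_p(I)=(I+\log I)/p+O(1)$ as $I\to\infty$.

For $p=1$ we have $\Lambda_1(s)=-\log\cos(\pi s/2)$. Setting $\tau=\tan(\pi s/2)$ in (8) yields
$$\psi_1(I)=\frac{\pi\tau}2,\qquad I=\tau\arctan\tau-\tfrac12\log(1+\tau^2)=\int_0^\tau\arctan t\,dt .$$
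So (2) is equivalent to $W\le\psi_1(I)$. The expansions in the introduction follow by letting $\tau\to0$ and $\tau\to\infty$.

For $p=2$ the variable $\theta$ is gaussian, and
$$\Lambda_2(s)=\log\frac{\Gamma((1+s)/2)}{\Gamma(1/2)}+\frac s2(\gamma+2\log2)$$
is finite for all $s>0$. We have $\Lambda_2''(0)=\pi^2/8$, $\Lambda_2(2)=\gamma+\log2$ and $\Lambda_2'(2)=1$. Thus (8) covers $0<I<I^*=2-\gamma-\log2$, and
$$\psi_2(I)=\tfrac\pi2\sqrt I+O(I)\ \ (I\to0),\qquad \psi_2(I)=\tfrac12(I+\gamma+\log2)\ \ (I\ge I^*). \tag{9}$$

### A. Arbitrary convex families

**Theorem 1.** For every family $\mathcal S$ as in Section II.A,
$$W(X|Y)\le W(X)+\psi_1(I).$$

**Proof:** Fix a selection $S(x|y)$ and $0<s<1$. The uninformed agent generates a Poisson process $T_j$ and independent copies $\bar Y_j$ of $\bar Y$. She selects
$$S'(x)=\frac{\sum_jT_j^{-1/s}S(x|\bar Y_j)}{\sum_jT_j^{-1/s}} .$$
This is a pointwise limit of finite convex combinations, so it belongs to $\mathcal S$. On the null set where the denominator diverges, she makes any fixed selection.

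Take $k=1$. Apply Lemma 3 to the numerator with $v=L\,S(x|\bar Y)\,R$, and apply (7) to the denominator. The terms containing $\gamma$ cancel, and $c_s/\Gamma(1-s)=\cos(\pi s/2)$. Hence
$$E\{u(S'(x))\}\ge\frac1s\log E\{e^{s\,u(S(x|\bar Y))}\}+\frac1s\log\cos\frac{\pi s}2 . \tag{10}$$
This is (3) with $\Lambda=\Lambda_1(s)$. Apply Lemma 1 and optimize over $S$ and $s$. ∎

For nonnegative scalars, (7) applies to the numerator as well. The cosine then disappears, and letting $s\to1$ recovers (1).

### B. Unit balls of type $p$

Algoet observed in Section VI.D of [1] that side information is worth exactly $I/p$ in the positive unit ball of an $L_p$ space. To formulate a signed counterpart, consider a finite-dimensional linear space of measurable matrix-valued functions with $E\{\log^+\|S(X)\|\}<\infty$. We say that the unit ball of a norm $\rho$ on this space has type $p$ with constant one if
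$$\tfrac12\big[\rho(S+S')^p+\rho(S-S')^p\big]\le\rho(S)^p+\rho(S')^p \tag{11}$$
for all $S$ and $S'$. Such a ball satisfies the assumptions of Section II.A. Every norm satisfies (11) with $p=1$, the $\ell_p$ norm satisfies it for $1\le p\le2$, and ellipsoids correspond to $p=2$.

**Theorem 2.** If $\mathcal S$ is a unit ball of type $p$ with constant one, $1\le p\le2$, then
$$W(X|Y)\le W(X)+\psi_p(I).$$

**Proof:** Fix $S(x|y)$ and $0<s<p$. Let $\epsilon_j$ be independent random signs, and put
$$M=\sum_j\epsilon_jT_j^{-1/s}S(\cdot|\bar Y_j).$$
The series converges almost surely. The uninformed agent selects $S'=M/\rho(M)$, or $0$ if $M=0$.

By repeated use of (11) and Fatou's lemma, the expectation of $\rho(M)^p$ over the signs is at most $\sum_jT_j^{-p/s}$. Jensen's inequality and (7), with $s/p$ in place of $s$, give
$$E\{\log\rho(M)\}\le\frac1s\log\Gamma\Big(1-\frac sp\Big)+\gamma\Big(\frac1s-\frac1p\Big).$$
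The symmetric case of Lemma 3 gives
$$E\{u(M(x))\}\ge\frac1s\log\big(c_sE\{e^{s\,u(S(x|\bar Y))}\}\big)+\gamma\Big(\frac1s-1\Big).$$
If the last right side is $-\infty$, then (3) is trivial. Otherwise $M\ne0$ almost surely, and subtraction yields (3) with $\Lambda=\Lambda_p(s)$. Apply Lemma 1. ∎

### C. The bounds are best possible

The extremal side information points to one of many coordinates of $X$, with a bias toward the large ones.

**Lemma 4.** Let $V_1,\dots,V_n$ be functions of $X$ that are independent and identically distributed with mean zero. Suppose $\Lambda(t)=\log E\{e^{tV_1}\}$ is finite in a neighborhood of $s>0$. Let
$$P\{Y=y\,|\,X\}=\frac{e^{sV_y}}{\sum_je^{sV_j}},\qquad 1\le y\le n .$$
Then $Y$ is uniformly distributed. As $n\to\infty$ with the law of $V_1$ fixed,
$$E\{V_Y\}\to\Lambda'(s),\qquad I(X;Y)\to s\Lambda'(s)-\Lambda(s).$$

**Proof:** Uniformity follows by symmetry. Put $A_n(t)=E\{\log(n^{-1}\sum_je^{tV_j})\}$, so that
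$$E\{V_Y\}=A_n'(s),\qquad I(X;Y)=sA_n'(s)-A_n(s).$$
Jensen's inequality gives $A_n(t)\le\Lambda(t)$. The variable $\log(n^{-1}\sum_je^{tV_j})-tn^{-1}\sum_jV_j$ is nonnegative, has mean $A_n(t)$, and tends almost surely to $\Lambda(t)$. By Fatou's lemma, $A_n(t)\to\Lambda(t)$ for $t$ near $s$. These functions are convex and differentiable, so their derivatives at $s$ converge too. ∎

**Theorem 3.** Fix $1\le p\le2$, $d\ge1$ and $I>0$. The supremum of $W(X;Y)$ over all unit balls of type $p$ with constant one, and all pairs with $I(X;Y)\le I$, is $\psi_p(I)$. In particular, Theorem 1 cannot be improved at any $I$ or $d$.

**Proof:** Only the lower bound is needed. Let $X$ be a random vector in $\mathbb R^n$. Let $\mathcal S$ consist of the multiples $(b\cdot x)\,\mathrm{Id}$ of the identity matrix with $\|b\|_p\le1$. For $Y$ with values in $\{1,\dots,n\}$, the informed agent may take $b$ to be the unit vector $e_Y$. Writing $X^j$ for the coordinates of $X$, we get
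$$W(X;Y)\ge E\{\log|X^Y|\}-\sup_{\|b\|_p\le1}E\{\log|b\cdot X|\}. \tag{12}$$

First let the coordinates be independent copies of $\theta$. Then $b\cdot X$ has the law of $\|b\|_p\theta$, so the supremum in (12) is $E\{\log|\theta|\}$. Apply Lemma 4 with $V_j=\log|X^j|-E\{\log|\theta|\}$. The right side of (12) tends to $\Lambda_p'(s)$, and $I(X;Y)$ tends to $s\Lambda_p'(s)-\Lambda_p(s)$. By (8) and the continuity of $\psi_p$, this proves the theorem for $p<2$, and for $p=2$ when $I\le I^*$.

Now let $p=2$, fix $c>0$, and put $\delta=c/\log n$ for large $n$. With probability $1-\delta$, generate $(X,Y)$ as above with $s=2$. With probability $\delta$, choose $Y$ uniformly and put $X=\sqrt n\,e_Y$. The case that occurred is almost surely determined by $X$ and is independent of $Y$. Hence $I(X;Y)\to I^*+c$.

In the second case, the conditional expectation of $\log|b\cdot X|$ is $n^{-1}\sum_j\log|\sqrt n\,b_j|\le0$, whereas $\log|X^Y|=\frac12\log n$. The right side of (12) therefore has lower limit at least $1+c/2$. By (9), this equals $\psi_2(I^*+c)$. ∎

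## IV. THE MINIMAX PROPERTY FOR SIGNED FAMILIES

Let $P$ be the distribution of $X$, and write $I_m(P)=E\{\log(dP/dm)(X)\}$ for its information relative to a measure $m$. Theorem 15 of [1] states the following. If a convex family of nonnegative functions has a finite maximum growth exponent, then that exponent is the infimum of $I_m(P)$ over the measures $m$ under which every function in the family has integral at most 1.

Now let $\mathcal Q$ be a family as in Section II.A with $d=1$. For $0<s\le1$ define
$$\mathcal M_s=\Big\{m:\int|q|^s\,dm\le1\text{ for all }q\in\mathcal Q\Big\},\qquad I_{\mathcal M_s}(P)=\inf_{m\in\mathcal M_s}I_m(P).$$

**Theorem 4.** If $W(X)$ is finite and $0<s<1$, then
$$0\le\frac1sI_{\mathcal M_s}(P)-W(X)\le-\frac1s\log\cos\frac{\pi s}2 .$$
The upper bound is best possible for each $s$. For $s=1$, the difference has no upper bound that is valid for all families.

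**Proof:** Let $\mathcal Q_s$ be the convex hull of the functions $|q|^s$. Its maximum growth exponent lies between $sW(X)$ and $sE\{\log g(X)\}$, and equals $I_{\mathcal M_s}(P)$ by the theorem just quoted. This proves the left inequality.

Given a finite convex combination $\sum_y\beta_y|q_y|^s$, apply (10) with $L=R=1$ and with $\bar Y$ distributed according to $\beta$. Integration over $x$ gives
$$W(X)\ge\frac1sE\Big\{\log\sum_y\beta_y|q_y(X)|^s\Big\}+\frac1s\log\cos\frac{\pi s}2 .$$
This proves the right inequality.

For the Cauchy family in the proof of Theorem 3 we have $W(X)=0$ and
$$I_{\mathcal M_s}(P)\ge E\Big\{\log\Big(n^{-1}\sum_j|X^j|^s\Big)\Big\}.$$
By the proof of Lemma 4, the right side tends to $\Lambda_1(s)$ if $s<1$. The same use of Fatou's lemma shows that it tends to infinity if $s=1$. ∎

For symmetric families, this is Maurey's change of density argument [10] carried out for geometric means. Inequality (6) shows that symmetry is not needed.

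The decomposition of mutual information in Section VI of [1] also survives approximately. Suppose $Y$ is finite-valued, and let $W_{\mathcal M_s}(X;Y)$ be the complementary term in that decomposition for the family $\mathcal Q_s$. Applying Theorem 4 to $P$ and to each conditional distribution gives
$$\big|\,sW(X;Y)+W_{\mathcal M_s}(X;Y)-I(X;Y)\,\big|\le-\log\cos\frac{\pi s}2 .$$

## V. VOLUMES AND DETERMINANTS

For $k\ge2$, the minors of a convex combination are not linear in the weights, so Lemma 3 does not apply. We perturb each weight by an arcsine variable instead, so that the other terms cannot cancel any one term on average.

### A. An upper bound in all dimensions

Define
$$K(s)=\log\frac{\Gamma(1-s)\,\Gamma(1+2s)}{\Gamma(1+s)^2}-\gamma s,\qquad\varphi(I)=\inf_{0<s<1}\frac{I+K(s)}s .$$

**Theorem 5.** For every family $\mathcal S$ as in Section II.A and every $1\le k\le d$,
$$W_k(X|Y)\le W_k(X)+\varphi(I).$$
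In particular, side information raises the maximum of $E\{\log|\det S(X)|\}$ by at most $d\,\varphi(I)$.

**Proof:** Let $\omega$ be uniform on the unit circle, and let $\xi=|1+\omega|^2\in[0,4]$. A beta integral gives $E\{\xi^s\}=\Gamma(1+2s)/\Gamma(1+s)^2$. For every complex $\zeta$ we have $|\xi-\zeta|=|\omega^2+(2-\zeta)\omega+1|$, so $E\{\log|\xi-\zeta|\}\ge0$ by Jensen's formula.

We claim that for all matrices $A$ and $A'$,
$$E\{u(\xi A+A')\}\ge u(A). \tag{13}$$
Assume that $u(A)>-\infty$, and let $H$ be the unit vector in the direction of $\wedge^k(LAR)$. The polynomial
$$f(z)=\big\langle H,\wedge^k\big(L(zA+A')R\big)\big\rangle$$
has degree $k$ and leading coefficient $e^{ku(A)}$. Factoring it over the complex numbers shows that $E\{\log|f(\xi)|\}\ge ku(A)$. Since $|f(\xi)|\le e^{ku(\xi A+A')}$, the claim follows.

Fix $S(x|y)$ and $0<s<1$. With independent copies $\xi_j$ of $\xi$, the uninformed agent selects $S'=M/N$, where
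$$M(x)=\sum_j\xi_jT_j^{-1/s}S(x|\bar Y_j),\qquad N=\sum_j\xi_jT_j^{-1/s}.$$
As before, $S'\in\mathcal S$. Fix $x$, and put $u_j=u(S(x|\bar Y_j))$ and $h=E\{e^{su_1}\}$. We may assume that $h>0$. Condition on the two sequences $T$ and $\bar Y$, and apply (13) to each $\xi_j$ separately. This gives
$$E\{u(M(x))\mid T,\bar Y\}\ge\sup_j\Big[u_j-\frac1s\log T_j\Big]=-\frac1s\log\inf_j\big(T_je^{-su_j}\big).$$
The number of indices with $T_j\le te^{su_j}$ is Poisson with mean $th$. The infimum is therefore exponential with rate $h$, and
$$E\{u(M(x))\}\ge(\log h+\gamma)/s .$$
Subtracting the value of $E\{\log N\}$ given by (7), we obtain (3) with $\Lambda=K(s)$. Apply Lemma 1. ∎

### B. Determinants can gain more than the top exponent

Let $\varphi^*(I)$ be the supremum of $W_d(X;Y)$ over all dimensions $d$, all families as in Section II.A with $W_d(X)$ finite, and all pairs with $I(X;Y)\le I$. To bound it from below, we need a known way of realizing a form by a matrix pencil [4].

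**Lemma 5.** Let $F$ be a complex form of degree $r\ge2$ in $n$ variables. For some $d$ there are real $d\times d$ matrices $A_1,\dots,A_n$ such that
$$\det\Big(\sum_jz_jA_j\Big)=|F(z)|^{d/r}\qquad\text{for all }z\in\mathbb R^n .$$

**Proof:** Powers of linear forms span the forms of degree $r$, so we may write $F=\sum_{i=1}^m\ell_i^{\,r}$ with complex linear forms $\ell_i$. Let $\eta$ be a primitive $r$th root of unity. Let $B$ and $C$ be the $r\times r$ shift and clock matrices, with $B^r=C^r=\mathrm{Id}$ and $CB=\eta BC$. The matrices
$$E_i=C^{\otimes(i-1)}\otimes B\otimes\mathrm{Id}^{\otimes(m-i)}$$
satisfy $E_i^r=\mathrm{Id}$ and $E_lE_i=\eta E_iE_l$ for $i<l$.

If $A'A=\eta AA'$, then $(A+A')^r=A^r+A'^{\,r}$, because the intermediate gaussian binomial coefficients vanish at $\eta$. Induction gives
$$\Big(\sum_i\ell_i(z)E_i\Big)^r=F(z)\,\mathrm{Id}.$$
Finally, regard these complex matrices of size $r^m$ as real matrices of size $d=2r^m$. This replaces the determinant by its squared modulus. ∎

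**Theorem 6.** For every $I>0$,
$$\max\{\psi_1(I),\,2\psi_2(I)\}\le\varphi^*(I)\le\varphi(I).$$
Consequently $\varphi^*(I)=\pi\sqrt I+O(I)$ as $I\to0$. As $I\to\infty$,
$$1+\log\frac2\pi+o(1)\le\varphi^*(I)-I-\log I\le1+\log2-\gamma+o(1).$$

**Proof:** The upper bound is Theorem 5, and $\varphi^*\ge\psi_1$ is the case $d=1$ of Theorem 3. To prove that $\varphi^*\ge2\psi_2$, consider for $n\ge2$ the product
$$F(z)=\prod_{\epsilon\in\{\pm1\}^n}\Big(\sum_j\epsilon_j\sqrt{z_j}\Big).$$
It is even in each square root, so it is a form of degree $r=2^{n-1}$ in $z$. Take matrices $A_j$ from Lemma 5. Let $\mathcal S$ consist of the functions
$$S_b(x)=\sum_jb_j(x^j)^2A_j,$$
where $b$ is a probability vector. Then
$$\frac1d\log\det S_b(x)=2\cdot2^{-n}\sum_\epsilon\log\Big|\sum_j\epsilon_j\sqrt{b_j}\,x^j\Big| .$$
For $b=e_y$ this equals $2\log|x^y|$. For every $b$ and $\epsilon$, the vector $(\epsilon_j\sqrt{b_j})_j$ has Euclidean length 1. Thus $W_d(X;Y)$ is at least twice the right side of (12) with $p=2$, provided that $W_d(X)$ is finite. For the pairs $(X,Y)$ in the proof of Theorem 3 it is finite, as the uniform $b$ shows. Hence $\varphi^*\ge2\psi_2$.

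Near 0 we have $K(s)=\pi^2s^2/4+O(s^3)$. Choosing $s=2\sqrt I/\pi$ gives $\varphi(I)\le\pi\sqrt I+O(I)$, which matches $2\psi_2(I)$ by (9).

Near 1 we have $K(s)=-\log(1-s)+\log2-\gamma+O(1-s)$. Choosing $s=1-1/I$ gives the upper estimate for large $I$. The lower estimate is the expansion of $\psi_1$. ∎

For weak side information, the largest gain per dimension in volume exponent thus exceeds the largest gain in top exponent by a factor tending to $\sqrt2$. The examples have nonnegative determinants throughout.

We have not determined $\varphi^*(I)$ exactly. We also do not know whether the sharp bound (2) persists for $d\ge2$ when both agents may adapt their selections to the matrix product accumulated so far.
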